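\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{setting}[theorem]{MP Setting}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\be}{\operatorname{be}}
\newcommand{\one}{\mathbf{1}}

\title{A Growth Factor for Mixed Precision Block Householder QR:\\ Logarithmic Low Precision Error by Random Row Pivoting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an $m\times n$ matrix is stored with unit round-off $u$ and inner products are accumulated with unit round-off $u_h$, the classical backward error bound for Householder QR is $O(nu+mnu_h)$. We give a block variant whose columnwise backward error is $O(u\log(n/\delta)+mnu_h)$ with probability $1-\delta$. It draws its pivot rows at random and needs high precision operands only in a lower order share of its multiplications. The bound holds for every matrix and for arbitrary rounding errors that do not anticipate the pivots, provided that there is no underflow or overflow and the bound is at most a small multiple of $1/\log n$. Under the same provisos, random pivot rows improve the uniform precision bound from $O(mnu)$ to $O(m\sqrt{n\log(n/\delta)}\,u)$. Both results come from a growth factor, the 2-norm of the $W$ factor in the WY representation. Explicit matrices show that, under round to nearest and without pivoting, both classical bounds are attained. They also show that one block update of width $r$ with rounded WY or compact WY factors can cause an error of order $ru$ or $r^2u$, respectively.
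\end{abstract}

\section{Introduction}\label{sec:intro}
Matrix multiplication units such as TensorCores read low precision operands and accumulate in a higher precision. An algorithm that uses them commits errors of two very different sizes, and its usefulness on large problems depends on how the larger errors grow with the dimension. We study this growth for the Householder (HH) QR factorization.

Let $A$ be $m\times n$ with $m\ge n$. Wilkinson \cite{Wilkinson} proved that HH QR has backward error $O(nu)$ when inner products are accumulated in extra precision. In uniform precision the bound is $O(mnu)$ \cite[Theorem~19.4]{Higham}. Yang, Fox, and Sanders \cite{YFS} adapted the analysis to current hardware and obtained $O(nu+mnu_h)$ for the unblocked algorithm. In half precision, $nu$ reaches $1$ at $n=2048$. They therefore proposed a block algorithm, and estimated its low precision error by the number of panels times $u$. Benner, K\"ohler, Liu, and Oktay \cite{BKLO} have recently developed this approach further.

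Other routes to smaller bounds add either assumptions or work. Connolly and Higham \cite{CH} obtain $O(\sqrt{mn}\,u)$ for mean independent rounding errors, under an additional hypothesis. Multiword arithmetic \cite{FHLMM} replaces each matrix product by several. The deterministic bound for a recent compensated Givens method \cite{Givens} is still linear in $n$. For LU factorization, in contrast, Lopez and Mary \cite{LM} removed the dimension from the low precision term by reorganizing the computation.

Our main finding is that the factor $n$ in Wilkinson's bound can be replaced by a logarithm. With probability $1-\delta$ over its own choice of pivot rows, Algorithm~\ref{alg:qr} computes a permutation $\Pi$, low precision HH vectors that represent an exactly orthogonal $Q$, and a low precision triangular $\hat R$ with
\begin{equation}\label{eq:intro}
\Big\|\Big(Q\begin{bmatrix}\hat R\\0\end{bmatrix}-\Pi A\Big)e_j\Big\|_2\le C\big(u\log(2n/\delta)+mnu_h\big)\|Ae_j\|_2,\qquad j=1,\dots,n .
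\end{equation}
This is Theorem~\ref{thm:main}. It assumes that there is no underflow or overflow, that the bracketed factor is at most $c/\log(2n)$, and that no rounding error depends on a pivot not yet drawn. Nothing is assumed about the rank or conditioning of $A$, and the rounding errors may all be biased. The leading term of the operation count is that of standard HH QR, and the large matrix products take single low precision words as operands. The same theorem improves the uniform precision bound by a factor of order $\sqrt{n/\log(2n/\delta)}$, even without blocking.

We also show that the dimension dependence of the standard algorithms is real. Without pivoting, the bounds $nu$ and $mnu$ are attained under round to nearest. Blocking in the usual way does not remove this dependence and can make it worse. One update by a rounded WY representation of width $r$ can cause an error of order $ru$, so the estimate independent of $r$ in \cite{YFS} does not hold for the trailing update. For the compact WY representation the error can be of order $r^2u$.

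Several of our ingredients are known. The WY and compact WY representations are from \cite{BVL,SVL}. Applying them by a triangular solve goes back to Walker \cite{Walker} and Puglisi \cite{Puglisi}; see also \cite{UT}. Polynomial bounds on their factors are used in \cite{BVL,Ballard}. Rounding each unknown during a substitution is the idea of Babai's nearest plane algorithm \cite{Babai}. Row interchanges in HH QR were introduced by Powell and Reid \cite{PR} for a different purpose, rowwise stability. Our probabilistic estimate uses the trace exponential method of Ahlswede and Winter \cite{AW}; see \cite{Tropp} for adapted sequences. Our contributions are the error bound in terms of a growth factor, the control of that factor by random pivots, and the examples.

Section~\ref{sec:background} fixes the arithmetic model and Section~\ref{sec:algo} presents the algorithms. The upper bounds are proved in Section~\ref{sec:analysis} and the lower bounds in Section~\ref{sec:examples}.

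\section{Background: Arithmetic model and backward error}\label{sec:background}
Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences, and $\|\cdot\|$ is the 2-norm. Table~\ref{tab:notation} collects the notation.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|c|}\hline
Symbol & Meaning & Section\\\hline
$e_k$, $\one$, $a_j$ & Coordinate vector, vector of ones, column $j$ of $A$ & \ref{sec:background}\\
$u$, $u_h$ & Low and high precision unit round-offs & \ref{sec:background}\\
$\eta_k$, $\eta$ & Accuracy of inner products of length $k$; $\eta=\eta_{m+1}$ & \ref{sec:background}\\
$v_k$, $P_k$, $Q_k$ & Stored HH vector, its exact reflector, $P_1\cdots P_k$ & \ref{sec:algo}\\
$V$, $S$, $T$, $W$ & Factors of the block representations & \ref{sec:algo}\\
$\omega$, $\lambda$ & Growth factor $\|W\|$, and the ratio $\|T\|/\omega^2$ & \ref{sec:algo}\\
$r$, $N$ & Panel width and number of panels & \ref{sec:algo}\\\hline
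\end{tabular}
\caption{Notation.}\label{tab:notation}
\end{table}

\subsection{The mixed precision setting}
\begin{setting}\label{set:mp}
The binary formats $\F_l\subseteq\F_h$ have unit round-offs $u\ge u_h$. A scalar operation has relative error at most the unit round-off of its format, and a cast down $\fl_l$ has relative error at most $u$. An inner product of length at most $k$ is returned in $\F_h$ and satisfies
\[
|\fl_h(x^\top y)-x^\top y|\le\eta_k|x|^\top|y|,
\]
where $\eta_k\ge u_h$ is nondecreasing in $k$. We put $\eta=\eta_{m+1}$ and assume $u,\eta\le1/100$. There is no underflow or overflow.
\end{setting}

Ordinary summation gives $\eta_k=ku_h/(1-ku_h)$, and pairwise summation gives $\eta_k\le Cu_h\log(2k)$ \cite[Chapters~3 and~4]{Higham}. Uniform precision is the case $\F_l=\F_h$. In Wilkinson's setting every inner product is accumulated in extra precision and then cast down. This is the case $\F_l=\F_h$ with $\eta$ only slightly larger than $u$.

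\subsection{Backward error}
For a computed triangular factor $\hat R$, let $\be(A,\hat R)$ be the least $\varepsilon$ for which some $Q$ with orthonormal columns satisfies $\|Q\hat Re_j-a_j\|\le\varepsilon\|a_j\|$ for all $j$. Except in Corollary~\ref{cor:pad}, our upper bounds hold for the particular $Q$ represented by the stored HH vectors. Our lower bounds hold for every $Q$, because they use only
\begin{equation}\label{eq:belower}
\be(A,\hat R)\ge\|\hat Re_j\|/\|a_j\|-1 .
\end{equation}

\section{Algorithms and existing round-off error analyses}\label{sec:algo}

\subsection{Householder QR (HQR)}
Step $k$ of HQR forms a reflector from rows $k,\dots,m$ of column $k$ and applies it to the later columns. Given this subcolumn $z$, stored in low precision, we compute
\begin{equation}\label{eq:hhvec}
\hat\sigma=\fl_l\big(-\sign(z_1)\sqrt{\fl_h(z^\top z)}\big),\qquad v[1]=1,\qquad v[i]=\fl_l\big(z_i/\fl_l(z_1-\hat\sigma)\big)\quad(i>1),
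\end{equation}
with $\sign(0)=1$. If $z=0$ we take $v=e_1$ and $\hat\sigma=0$. The reflector in our analysis is the one defined exactly by the \emph{stored} vector: $P=I-\beta vv^\top$ with $\beta=2/\|v\|^2$.

\begin{lemma}\label{lem:one}
In MP Setting~\ref{set:mp}, $1\le\|v\|^2\le3$ and $\|Pz-\hat\sigma e_1\|\le C(u+\eta)\|z\|$.
\end{lemma}
\begin{proof}
Let $z\ne0$, and let $\sigma^*,v^*,P^*$ result from \eqref{eq:hhvec} in exact arithmetic. Then $P^*z=\sigma^*e_1$ and $\|v^*\|^2\le2$. The subtraction in \eqref{eq:hhvec} involves no cancellation, so $\hat\sigma$ and the entries of $v$ have relative errors at most $5(u+\eta)$. This bounds $\|v\|$. Finally, $\|P-P^*\|=2\sin\angle(v,v^*)\le2\|v-v^*\|/\|v^*\|$.
\end{proof}

The classical analysis shows that applying one reflector costs $O(u+\eta)$ and adds $n$ such errors. The result is $\be(A,\hat R)\le Cn(u+\eta)$ when this quantity is small \cite{Wilkinson,Higham,YFS}.

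\subsection{Block representations and the growth factor}
Let $V=[v_1,\dots,v_n]$ have nonzero columns, with reflectors $P_k=I-\beta_kv_kv_k^\top$ and products $Q_k=P_1\cdots P_k$. Let $S$ be the lower triangular matrix with $S+S^\top=V^\top V$, so that
\[
S[k,i]=v_k^\top v_i\quad(i<k),\qquad S[k,k]=\|v_k\|^2/2=1/\beta_k .
\]
Put $T=S^{-\top}$ and $W=VT=[w_1,\dots,w_n]$. We define
\[
\omega=\|W\|,\qquad\lambda=\|T\|/\omega^2,
\]
and call $\omega$ the \emph{growth factor}. The ratio $\lambda$ will appear only in smallness hypotheses.

\begin{lemma}\label{lem:id}
The following hold.
\begin{enumerate}
\item[(i)] $Q_n=I-WV^\top=I-VTV^\top$ and $w_k=\beta_kQ_{k-1}v_k$.
\item[(ii)] $W^\top W=T+T^\top$ and $\frac12\le\lambda\le\log_2n+\frac32$.
\item[(iii)] For all $x\in\R^m$ and $y\in\R^n$, \ $Q_n(x-Vy)=x+W(Sy-V^\top x)$.
\item[(iv)] The reversed sequence $v_n,\dots,v_1$ has the same $\omega$ and $\lambda$.
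\end{enumerate}
\end{lemma}
\begin{proof}
Applying $P_1,\dots,P_n$ in turn to $x$ subtracts the vectors $y_kv_k$, where
\[
y_k=\beta_kv_k^\top Q_{k-1}^\top x=\beta_kv_k^\top\Big(x-\sum_{i<k}y_iv_i\Big).
\]
This is forward substitution for $Sy=V^\top x$. Hence $y=W^\top x$, which gives (i).

Next, $W^\top W=T^\top(T^{-\top}+T^{-1})T=T+T^\top$, so $\omega^2\le2\|T\|$. Moreover, $T$ is the strictly upper triangular part of $W^\top W$ plus half its diagonal. Repeated bisection writes that strictly upper part as a sum of $\lceil\log_2n\rceil$ matrices. Each consists of submatrices of $W^\top W$ in disjoint rows and columns, so each has norm at most $\omega^2$. This proves (ii).

Since $WS^\top=V$, we have $Q_nV=V-W(S+S^\top)=-WS$, and (iii) follows. For (iv), reversal replaces $w_k$ by $\beta_kP_n\cdots P_{k+1}v_k=-Q_n^\top w_k$, and replaces $T$ by a symmetric permutation of $T^\top$.
\end{proof}

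Block HQR factors a panel of $r$ columns and then applies its reflectors to each later column $x$ at once. Let $\hat V,\hat W,\hat T$ be the factors of the panel, computed in high precision and cast down. The two standard updates are
\begin{align}
x&\gets\fl_l\big(x-\hat V\,\fl_l(\hat W^\top x)\big) &&\text{(WY)},\label{eq:wy}\\
x&\gets\fl_l\big(x-\hat V\,\fl_l(\hat T^\top\fl_l(\hat V^\top x))\big)&&\text{(compact WY)}.\label{eq:cwy}
\end{align}
The algorithm \texttt{mpBQR3} of \cite{YFS} uses \eqref{eq:wy}. The columns of $V$ and $W$ have norm at most $2$, so the entries of $T$ are at most $4$ in magnitude by Lemma~\ref{lem:id}(ii). If the high precision is exact, the errors of one update, relative to $\|x\|$, are therefore at most
\begin{equation}\label{eq:wyupper}
Cu\|V\|_F\|W\|_F\le Cru\qquad\text{and}\qquad Cu\|V\|_F^2\|T\|_F\le Cr^2u,
\end{equation}
respectively. The estimate in \cite{YFS} avoids the factor $r$ by representing the cast down of $W$ as one diagonal scaling common to all columns. Theorem~\ref{thm:wy} shows that neither bound in \eqref{eq:wyupper} can be improved.

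\subsection{Block HQR with random pivot rows (rpBQR)}
Our variant differs from standard block HQR in three ways. The pivot rows are random. The matrix $S$ is computed from the HH vectors after they have been rounded. Each multiplier is rounded as soon as it is found, so that later multipliers take account of its error.

For a group $J$ of consecutive indices, let $V_J$ and $W_J$ be the corresponding columns of $V$ and $W$, and let $S_J$ be the corresponding diagonal block of $S$. The entries of $\hat S_J$ are computed as inner products of stored vectors and are kept in $\F_h$.

\begin{algorithm}[h]
\DontPrintSemicolon
$\hat s\gets\fl_h(V_J^\top x)$\;
\For{$k\in J$ in increasing order}{
$\hat y[k]\gets\fl_l\Big(\fl_h\big(\hat s[k]-\sum_{i\in J,\,i<k}\hat S[k,i]\,\hat y[i]\big)\big/\hat S[k,k]\Big)$\;}
\Return $\fl_l\big(\fl_h(x-V_J\hat y)\big)$\;
\caption{$\texttt{update}(x,J)$. Apply the reflectors in $J$ to a low precision vector $x$.}\label{alg:update}
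\end{algorithm}

\begin{algorithm}[h]
\DontPrintSemicolon
\For{each panel $J=\{k_0,\dots,k_1\}$, from left to right}{
\For{$k=k_0:k_1$}{
\lIf{$k>k_0$}{$a_k\gets\texttt{update}(a_k,\{k_0,\dots,k-1\})$}
draw $i_k$ uniformly from $\{k,\dots,m\}$; swap rows $k$ and $i_k$ of $A$ and of $V$\;
form $v_k$ and $\hat\sigma$ from $a_k[k:m]$ by \eqref{eq:hhvec}, with $v_k[1:k-1]=0$\;
$a_k[k:m]\gets\hat\sigma e_1$; compute row $k$ of $\hat S_J$\;}
\lFor{$j>k_1$}{$a_j\gets\texttt{update}(a_j,J)$}}
\Return $V$, $\hat R=A[1:n,:]$, and the product $\Pi$ of the swaps\;
\caption{$\texttt{rpBQR}(A,r)$. Factor $A\in\F_l^{m\times n}$ using $N=\lceil n/r\rceil$ panels of width $r$, the last possibly narrower.}\label{alg:qr}
\end{algorithm}

Algorithm~\ref{alg:qr} takes $2mn^2-\frac23n^3+O(mnr)$ operations. A trailing update consists of two matrix products with low precision operands and one triangular solve of order $r$. Only the triangular solves multiply high precision numbers. They take $O(n^2r)$ operations in total and $O(nr)$ words of workspace. The explicit thin factor $\hat Q$, if wanted, is formed by applying Algorithm~\ref{alg:update} to $e_1,\dots,e_n$, with the same panels and the reflectors in reverse order. For $r=1$ and $i_k=k$ the algorithm is HQR.

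\section{Mixed precision error analysis}\label{sec:analysis}
We first bound the error in terms of $\omega$, for any choice of pivots. We then bound $\omega$ for random pivots.

\subsection{Applying a sequence of block updates}
By Lemma~\ref{lem:id}(iii), a residual $\rho$ in the triangular system causes the backward error $W\rho$. The classical analysis in effect bounds this by $\sum_k|\rho[k]|\,\|w_k\|$. We keep the residuals of all the updates together and use $\omega\|\rho\|$ instead. The resulting error level is
\begin{equation}\label{eq:eps}
\varepsilon=N(u+\eta_{r+1})+\omega^2(u+r\eta)+\omega\sqrt n\,\eta .
\end{equation}

\begin{lemma}\label{lem:apply}
Let $r\le n\le m$, and let $v_1,\dots,v_n\in\F_l^m$ satisfy $1\le\|v_k\|^2\le3$. For some $j\le n$, split $\{1,\dots,j\}$ into at most $N$ consecutive groups $J_1,J_2,\dots$ of size at most $r$. Let $x$ result from applying Algorithm~\ref{alg:update} to $a\in\F_l^m$ with these groups in turn. In MP Setting~\ref{set:mp}, if $\lambda\varepsilon\le c$, then
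\[
\|Q_jx-a\|\le C\varepsilon\|a\| .
\]
\end{lemma}

\begin{proof}
A subscript $b$ refers to the group $J_b$. Let $x_0=a$, let $x_b$ be the vector returned by update $b$, and let $\hat y_b$ be its vector of multipliers. Define $\rho_b$ and $f_b$ by
\[
\rho_b=S_b\hat y_b-V_b^\top x_{b-1},\qquad x_b=x_{b-1}-V_b\hat y_b+f_b .
\]
Let $\hat y,\rho\in\R^j$ be the concatenations of the $\hat y_b$ and the $\rho_b$. Put
\[
X=\max_{b\ge0}\|x_b\|,\qquad F=\sum_b\|f_b\|,\qquad D=\omega\|\rho\|+F .
\]

\emph{Local errors.} We have $|S[k,i]|\le3$, $|\hat S[k,i]-S[k,i]|\le3\eta$, and $|\hat s[k]-v_k^\top x_{b-1}|\le\sqrt3\,\eta\|x_{b-1}\|$. The numerator in line 3 of Algorithm~\ref{alg:update} is an inner product, evaluated with error at most $C\eta(\|x_{b-1}\|+\|\hat y_b\|_1)$. Its computed value differs from $\hat S[k,k]\hat y[k]$ by at most $Cu|\hat y[k]|$. Hence
\[
|\rho[k]|\le C\big(u|\hat y[k]|+\eta X+\eta\|\hat y_b\|_1\big),\qquad k\in J_b .
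\]
Since $|J_b|^{1/2}\|\hat y_b\|_1\le r\|\hat y_b\|$, summing squares gives
\begin{equation}\label{eq:rho}
\|\rho\|\le C\big((u+r\eta)\|\hat y\|+\sqrt n\,\eta X\big).
\end{equation}
Each entry of $x_b$ is the cast down of an inner product of length at most $r+1$. Therefore $\|f_b\|\le2u\|x_b\|+\eta_{r+1}(\|x_{b-1}\|+\sqrt3\|\hat y_b\|_1)$, and
\begin{equation}\label{eq:F}
F\le N(2u+\eta_{r+1})X+\sqrt{3n}\,\eta\|\hat y\| .
\end{equation}

\emph{Propagation.} Let $G_b=Q_{\max J_b}$ and $G_0=I$. By Lemma~\ref{lem:id}(i), the $W$ factor of the group $J_b$ on its own is $V_bS_b^{-\top}=G_{b-1}^\top W_b$. Lemma~\ref{lem:id}(iii) for this group gives $G_bx_b=G_{b-1}x_{b-1}+W_b\rho_b+G_bf_b$. Thus
\begin{equation}\label{eq:prop}
G_bx_b=a+\sum_{i\le b}W_i\rho_i+\sum_{i\le b}G_if_i .
\end{equation}
The first sum is $W$ times a vector of norm at most $\|\rho\|$. Consequently
\begin{equation}\label{eq:X}
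\|G_bx_b-a\|\le D\quad\text{for all }b,\qquad X\le\|a\|+D .
\end{equation}

\emph{Size of the multipliers.} The definition of $\rho_b$ and \eqref{eq:prop} give
\[
\hat y_b=W_b^\top G_{b-1}x_{b-1}+S_b^{-1}\rho_b
=W_b^\top a+\Big(S_b^{-1}\rho_b+\sum_{i<b}W_b^\top W_i\rho_i\Big)+\sum_{i<b}W_b^\top G_if_i .
\]
Concatenate over $b$. The first term has norm at most $\omega\|a\|$. By Lemma~\ref{lem:id}(ii), the second is the leading $j\times j$ block of $T^\top$ applied to $\rho$, so its norm is at most $\lambda\omega^2\|\rho\|$. In the third, each fixed $i$ contributes a subvector of $W^\top G_if_i$, so the norm is at most $\omega F$. As $2\lambda\ge1$,
\begin{equation}\label{eq:y}
\|\hat y\|\le\omega(\|a\|+2\lambda D).
\end{equation}

Substituting \eqref{eq:X} and \eqref{eq:y} in \eqref{eq:rho} and \eqref{eq:F} yields $D\le C_0\varepsilon(\|a\|+2\lambda D)$ with an absolute constant $C_0$. If $4C_0\lambda\varepsilon\le1$, then $D\le2C_0\varepsilon\|a\|$, and \eqref{eq:X} completes the proof.
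\end{proof}

\begin{theorem}\label{thm:growth}
Run Algorithm~\ref{alg:qr} on $A\in\F_l^{m\times n}$ in MP Setting~\ref{set:mp}, with any pivots $i_k\ge k$. Define $Q=Q_n$, $\omega$, and $\lambda$ from the returned $V$, and define $\varepsilon$ by \eqref{eq:eps}. If $\lambda\varepsilon\le c$, then for $j=1,\dots,n$,
\begin{equation}\label{eq:bounds}
\Big\|Q\begin{bmatrix}\hat R\\0\end{bmatrix}e_j-\Pi a_j\Big\|\le C\varepsilon\|a_j\|,\qquad\|\hat Qe_j-Qe_j\|\le C\varepsilon .
\end{equation}
\end{theorem}
\begin{proof}
The error bounds of MP Setting~\ref{set:mp} are invariant under row permutations, and each swap acts on all of $A$ and $V$. We may therefore view the run as a run without swaps on $\Pi A$.

Column $j$ receives the reflectors $1,\dots,j-1$ in at most $N$ groups. By Lemma~\ref{lem:apply}, the result $x$ satisfies $\|Q_{j-1}x-\Pi a_j\|\le C\varepsilon\|a_j\|$. By Lemma~\ref{lem:one}, $P_jx$ is within $C(u+\eta)\|x\|$ of the final column $j$. The reflectors $P_{j+1},\dots,P_n$ fix that column, since it vanishes below row $j$. Finally, $\omega\ge\|w_1\|=2/\|v_1\|\ge1$, so $u+\eta\le\varepsilon$. This proves the first bound. The second is Lemma~\ref{lem:apply} for the reversed sequence, which applies by Lemma~\ref{lem:id}(iv).
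\end{proof}

The proof treats each column separately. It therefore also covers nested blocking, with $r$ the largest group size and $N$ the largest number of updates that one column receives. For recursive bisection in the style of \cite{EG}, $N\le\lceil\log_2n\rceil$.

\subsection{The growth factor under random row pivoting}
When $A$ is ill conditioned, the computed HH vectors can be determined entirely by rounding errors. We therefore need a bound on $\omega$ that uses nothing about their values. We assume only the following.
\begin{quote}
\textbf{(P)} Conditionally on the input and on everything computed before it is drawn, $i_k$ is uniform on $\{k,\dots,m\}$.
\end{quote}
This holds for every deterministic arithmetic when the pivots are drawn with fresh random numbers. It also holds when an adversary who has seen the earlier pivots chooses the rounding errors.

\begin{theorem}\label{thm:random}
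For any pivots, $\omega\le1+\sqrt n$. Under (P), for $0<\delta<1$, with probability at least $1-\delta$,
\[
\omega\le1+\sqrt{\ln(3n^3/\delta)} .
\]
\end{theorem}
\begin{proof}
Since $v_k[k]=1$, we have $\beta_kv_k=e_k-P_ke_k$. The later HH vectors vanish in row $k$, so $Q_ke_k=Qe_k$. Lemma~\ref{lem:id}(i) now gives
\begin{equation}\label{eq:split}
w_k=Q_{k-1}e_k-Qe_k .
\end{equation}
The vectors $Qe_k$ are orthonormal. With $p_k=\Pi^\top Q_{k-1}e_k$ and $M_k=\sum_{i\le k}p_ip_i^\top$, it follows that $\omega\le1+\|M_n\|^{1/2}$. The $p_k$ are unit vectors, which proves the first claim.

Now label the rows by their original indices. In these labels the $i$th HH vector is $\Pi^\top v_i$. It is known when it is created, and later swaps do not change it. Hence the orthogonal matrix $\tilde Q_{k-1}=\Pi^\top Q_{k-1}\Pi$ is known before $i_k$ is drawn. We have $p_k=\tilde Q_{k-1}e_{\pi_k}$, where $\pi_k$ is the label of the $k$th pivot row. By (P), this label is uniform among the $d_k=m-k+1$ unused ones. Writing $\E_k$ for expectation conditional on the past, we get
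\[
\E_k\,p_kp_k^\top\preceq I/d_k .
\]

Let $\Phi_k=\tr(e^{M_k}-I)$. The Golden--Thompson inequality states that $\tr e^{X+Y}\le\tr(e^Xe^Y)$ for symmetric $X$ and $Y$ \cite[Section~IX.3]{Bhatia}. For a unit vector $p$ we have $e^{pp^\top}=I+(e-1)pp^\top$. Therefore
\[
\Phi_k\le\Phi_{k-1}+2p_k^\top e^{M_{k-1}}p_k=\Phi_{k-1}+2+2p_k^\top(e^{M_{k-1}}-I)p_k .
\]
Since $e^{M_{k-1}}-I$ is positive semidefinite, $\E_k\Phi_k\le(1+2/d_k)\Phi_{k-1}+2$. Using $\Phi_0=0$ and $d_k\ge n-k+1$, we find
\[
\E\Phi_n\le2\sum_{k=1}^n\prod_{d=1}^{n-k}\Big(1+\frac2d\Big)=2\sum_{k=1}^n\binom{n-k+2}2=2\binom{n+2}3\le2n^3 .
\]
Thus $\E e^{\|M_n\|}\le1+\E\Phi_n\le3n^3$, and Markov's inequality finishes the proof.
\end{proof}

The bound does not involve $m$. For $n=10^4$ and $\delta=10^{-6}$ it gives $\omega<7.6$.

\subsection{Error bounds for rpBQR}
We now combine the two theorems.

\begin{theorem}\label{thm:main}
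Let $A\in\F_l^{m\times n}$ be any matrix with $m\ge n$. Let $1\le r\le n$ and $0<\delta<1$, and put
\[
\ell=\min\{n,\ln(3n^3/\delta)\},\qquad
\varepsilon_r=\lceil n/r\rceil(u+\eta_{r+1})+\ell(u+r\eta)+\sqrt{n\ell}\,\eta .
\]
Assume MP Setting~\ref{set:mp}, condition (P), and $\varepsilon_r\log(2n)\le c$. Then, with probability at least $1-\delta$, the output of Algorithm~\ref{alg:qr} satisfies \eqref{eq:bounds} for all $j$, with $\varepsilon_r$ in place of $\varepsilon$. Moreover:
\begin{enumerate}
\item[(a)] If $r=\lceil n/\ell\rceil$, then $\varepsilon_r\le C(\ell u+n\eta)$.
\item[(b)] If $r=\lceil\sqrt{n/\ell}\,\rceil$, then $\varepsilon_r\le C\sqrt{n\ell}\,(u+\eta)$.
\item[(c)] In uniform precision with ordinary summation, $\varepsilon_r\le Cm\sqrt{n\ell}\,u$ for every $r\le\lceil\sqrt{n/\ell}\,\rceil$, including $r=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\ell\ge1$, Theorem~\ref{thm:random} gives $\omega^2\le4\ell$ with probability at least $1-\delta$. On this event $\varepsilon\le4\varepsilon_r$. Also $\lambda\le C\log(2n)$, so Theorem~\ref{thm:growth} applies.

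The three estimates use $\ell\le n\le m$. In (a), $\lceil n/r\rceil\le2\ell$ and $\ell r\le2n$. In (b), both $\lceil n/r\rceil$ and $\ell r$ are at most $2\sqrt{n\ell}$. In (c), $\eta_k\le Cku$, so the first term of $\varepsilon_r$ is at most $Cnu$, and again $\ell r\le2\sqrt{n\ell}$.
\end{proof}

\paragraph{Comparison with HQR.}
Part (a) is \eqref{eq:intro}. The high precision term is the classical one, while the low precision term drops from $nu$ to $\ell u$. For fixed accuracy and fixed $\delta$, and with sufficiently accurate accumulation, the stored significands thus need only $O(\log\log n)$ bits. Blocking adds $O(mn^2/\ell)$ operations, and $O(n^3/\ell)$ multiplications have a high precision operand. For general $r$ the terms in $u$ total $(N+\ell)u$. Up to the additive logarithm, this is the dependence on the number of panels sought in \cite{YFS}.

Part (b) is useful when nothing can be stored in high precision. In Wilkinson's setting it replaces $nu$ by $\sqrt{n\ell}\,u$. In uniform precision with pairwise summation it gives $O(\sqrt{n\ell}\,u\log(2m))$.

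As in the classical theory, the bound on the explicit factor is columnwise. It gives $\|\hat Q-Q[:,1:n]\|_F\le C\sqrt n\,\varepsilon_r$.

\paragraph{Tall-and-skinny QR (TSQR).}
Suppose that an $L$-level TSQR, as described in \cite{YFS}, uses Algorithm~\ref{alg:qr} at each of its fewer than $2^{L+1}$ nodes. Suppose also that Theorem~\ref{thm:main}(a) applies at each node with failure probability $2^{-L-1}\delta$, and let $\bar\varepsilon$ be the largest of the resulting error bounds. The nodes of one level act on disjoint rows, so their squared errors in a given column add. Each level therefore has columnwise backward error at most $\bar\varepsilon$. With probability $1-\delta$, the total is at most $(1+\bar\varepsilon)^{L+1}-1$. To first order its low precision part is $O((L+1)(L+\log(2n/\delta))u)$.

\paragraph{A deterministic bound for $\hat R$.}
If only the triangular factor is wanted, pivoting can be replaced by padding with zero rows. In exact arithmetic this turns HQR into modified Gram--Schmidt, an observation of Sheffield that was exploited by Bj\"orck and Paige \cite{BP} and, for block methods, by Barlow \cite{Barlow}.

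\begin{corollary}\label{cor:pad}
Run Algorithm~\ref{alg:qr} with $r=n$ and $i_k=k$ on $\left[\begin{smallmatrix}0_{n\times n}\\A\end{smallmatrix}\right]$, in MP Setting~\ref{set:mp} with $\eta=\eta_{m+n+1}$. If $u+n\eta\le c$, then $\be(A,\hat R)\le C(u+n\eta)$.
\end{corollary}
\begin{proof}
Each row $i\le n$ stays exactly zero until step $i$, so the first $n$ rows of $V$ form the identity. Hence $Q_{k-1}e_k=e_k$, and $\omega\le2$ by \eqref{eq:split}. Also $T$ consists of the first $n$ rows of $W=VT$, so $\lambda\le1/\omega\le1$. Theorem~\ref{thm:growth} gives
\[
X_1\hat R=E_1,\qquad X_2\hat R=A+E_2,\qquad X_1^\top X_1+X_2^\top X_2=I,
\]
with $\|E_ie_j\|\le C(u+n\eta)\|a_j\|$. We finish as in \cite{BP}. Let $X_2=UH$ be a polar decomposition. Then $I-H=(I+H)^{-1}X_1^\top X_1$, so $U\hat R-A=E_2+U(I+H)^{-1}X_1^\top E_1$.
\end{proof}

This variant does not compute $U$, and its stored vectors do not in general supply an orthonormal basis in $\R^m$.

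Table~\ref{tab:summary} compares Theorem~\ref{thm:main} with the results of the next section.

\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|}\hline
Algorithm & Mixed precision, $u_h=\eta=0$ & Uniform, ordinary summation\\\hline\hline
HQR without pivoting & $\Theta(nu)$ & $\Theta(mnu)$\\
One panel, WY & $\Theta(ru)$ & $\Omega(mr^2u)$\\
One panel, compact WY & $\Theta(r^2u)$ & $\Omega(mr^2u)$\\
rpBQR, with probability $1-\delta$ & $O(\ell u)$ & $O(m\sqrt{n\ell}\,u)$\\\hline
\end{tabular}
\caption{Columnwise backward error on the worst input, in the parameter ranges of Theorem~\ref{thm:main}(a),(c) and Section~\ref{sec:examples}.}\label{tab:summary}
\end{table}

\section{Worst-case examples}\label{sec:examples}
In this section $\F_l$ has $t$ significant bits, $u=2^{-t}$, and rounding is to nearest. The errors below are the ones this arithmetic actually commits. In the two mixed precision examples we take the high precision to be exact, which isolates the low precision term.

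\subsection{Mixed precision without pivoting}
The first example shows that Wilkinson's bound is sharp and that Theorem~\ref{thm:main}(a) needs the pivoting.

\begin{proposition}\label{prop:chain}
Let $C\le n\le1/u$ and $m=2n-1$. There is an $A\in\F_l^{m\times n}$ on which Algorithm~\ref{alg:qr}, with $i_k=k$, exact high precision, and any $r$, has $\be(A,\hat R)\ge cnu$.
\end{proposition}
\begin{proof}
Let $\zeta$ be a power of $2$ with $u/8<\zeta^2\le u/2$. Take $a_k=-e_{k+1}+\zeta e_{n+k}$ for $k<n$, and $a_n=e_1$. We claim that $v_k=e_k-e_{k+1}+\zeta e_{n+k}$ for $k<n$. By induction, the earlier HH vectors have supports disjoint from that of $a_k$, so they leave it unchanged. Since $\sqrt{1+\zeta^2}$ rounds to $1$, the claim follows from \eqref{eq:hhvec}.

In the first $n-1$ rows of $S$, the diagonal entries are $1+\zeta^2/2$, the subdiagonal entries are $-1$, and the rest vanish. Suppose that before a group beginning at $k$ the last column equals $e_k-\zeta\sum_{i<k}e_{n+i}$, as it does for $k=1$. Then $\hat s=(1,0,\dots,0)^\top$. Since $1/(1+\zeta^2/2)$ rounds to $1$, every multiplier is $1$, and the update preserves this form. Before its own reflector is formed, the last column is thus $e_n-\zeta\sum_{i<n}e_{n+i}$. Hence $\|\hat Re_n\|\ge(1-u)\sqrt{1+(n-1)u/8}$, and \eqref{eq:belower} applies.
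\end{proof}

\subsection{Mixed precision WY and compact WY updates}
The remaining examples combine two sequences of reflectors. The first makes $T$ large and the second makes $V$ large. They act on orthogonal subspaces, which rounding errors then couple.

We build matrices with prescribed HH vectors as follows. Let $V$ be unit lower trapezoidal with leading square block $V_{\rm top}$, and let $U$ be upper triangular. Then
\begin{equation}\label{eq:build}
R=V_{\rm top}^{-\top}T^{-1}U\quad\text{is upper triangular, and}\quad(I-VTV^\top)\begin{bmatrix}R\\0\end{bmatrix}=\begin{bmatrix}R\\0\end{bmatrix}-VU .
\end{equation}
Below, $Z$ is the $K\times K$ matrix with ones on the first superdiagonal and zeros elsewhere. Subscripts $1$ and $2$ on matrices refer to the two sequences.

\begin{theorem}\label{thm:wy}
Let $t\ge C$, and let $r\ge Ct$ be a multiple of $4$. Put $q=1$ for the update \eqref{eq:wy} and $q=2$ for the update \eqref{eq:cwy}. There is an $(r+8)\times(r+1)$ matrix $A$, with integer entries of magnitude at most $12$ and condition number at most $C$, on which block HQR with panel width $r$ and exact high precision has
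\[
\be(A,\hat R)\ge c\min\{1,r^qu\}.
\]
\end{theorem}

\begin{proof}
\emph{The panel.} Let $K=r/4$ and $g=e_{K+1}+e_{K+2}\in\R^{K+2}$. Let $V_1$ and $V_2$ have the columns
\[
e_k-\tfrac12(e_{k+1}+e_{k+2})\qquad\text{and}\qquad e_k+\tfrac12g,\qquad k=1,\dots,K,
\]
respectively. All of these have squared norm $3/2$. Their Gram matrices give
\[
T_1^{-1}=\tfrac14(I-Z)(3I+2Z),\qquad T_2^{-1}=\tfrac14(3I-Z)(I-Z)^{-1}.
\]
Hence $T_1=\sum_j\alpha_jZ^j$ and $T_2=\sum_j\kappa_jZ^j$, where
\[
\alpha_j=\tfrac45\big(1-(-\tfrac23)^{j+1}\big),\qquad\kappa_0=\tfrac43,\qquad\kappa_j=-\tfrac83\,3^{-j}\quad(j\ge1).
\]
Apply \eqref{eq:build} with $U_1=4I+2Z$ and $U_2=4(I-Z)$. This gives $R_1=3I+2Z$ and $R_2=3I-Z$. The matrices $B_i=\left[\begin{smallmatrix}R_i\\0\end{smallmatrix}\right]-V_iU_i$ have the columns
\begin{align*}
B_1e_1&=-e_1+2e_2+2e_3,&B_1e_k&=3e_{k+1}+2e_{k+2},\\
B_2e_1&=-e_1-2g,&B_2e_k&=3e_{k-1}-e_k\qquad(k\ge2).
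\end{align*}

Let $H_2=\frac14\one\one^\top$ and $H_1=I-H_2$, which are complementary orthogonal projectors on $\R^4$. Put
\[
V=\sum_{i=1}^2V_i\otimes H_i,\qquad R=4\sum_{i=1}^2R_i\otimes H_i,\qquad B=4\sum_{i=1}^2B_i\otimes H_i .
\]
Then $V$ is unit lower trapezoidal and exactly representable. The diagonal blocks of $V^\top V$ are $\frac32I$, so its $T$ factor is $\sum_iT_i\otimes H_i$. The matrix $R$ is upper triangular, with diagonal entries $12$ and singular values in $[4,20]$. The matrix $B=(I-VTV^\top)\left[\begin{smallmatrix}R\\0\end{smallmatrix}\right]$ has integer entries of magnitude at most $12$.

Exact HQR of $B$ produces $V$. Indeed, after $P_1,\dots,P_{k-1}$ are applied, the active part of column $k$ is $12(e_k-\frac43v_k)$. Its leading entry is $-4$ and its norm is $12$, so the standard sign choice gives $v_k$.

\emph{Rounding $T$.} The blocks on the $j$th block superdiagonal of $T$ have diagonal entries $(3\alpha_j+\kappa_j)/4$ and off-diagonal entries $(\kappa_j-\alpha_j)/4$. Their row sums are $\kappa_j$. After rounding, the rows have a common sum $\hat\kappa_j=\kappa_j+O(u)$.

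The numbers $3/5$ and $1/5$ are at distance at least $u/40$ from every midpoint between consecutive elements of $\F_l$. For $j\ge2t+10$, the two kinds of entries are within $(2/3)^j<u/40$ of $3/5$ and $-1/5$. For these $j$,
\[
\hat\kappa_j=\theta:=\fl_l(3/5)-3\,\fl_l(1/5).
\]
Write $\fl_l(1/5)=\mu u/4$ with $\mu$ an integer. Then $5\mu-2^{t+2}\in\{\pm1,\pm2\}$, so $4$ does not divide $\mu$. Since $\fl_l(3/5)$ is a multiple of $u$, we get $u/4\le|\theta|\le u$. Also $\sum_{j\ge2t+10}|\kappa_j|\le u$. It follows that
\begin{equation}\label{eq:drift}
\sum_{j<k}(\hat\kappa_j-\kappa_j)=k\theta+O(tu),\qquad k=1,\dots,K .
\end{equation}

\emph{The last column.} Let $s=\sign\theta$ and $A=[B,\ \xi\otimes\one]$, where
\[
\xi=e_1+se_K\quad(q=1),\qquad\xi=g+se_K\quad(q=2).
\]
Every $4\times4$ block of $V$, $W$, and $T$ is a combination of $I$ and $\one\one^\top$, before and after rounding. All vectors in the update therefore have the form $(\cdot)\otimes\one$, and we drop the factor $\one$.

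The exact multipliers are $y=T_2^\top V_2^\top\xi$. For $q=1$ we have $V_2^\top\xi=e_1+se_K$ and $y[k]=\kappa_{k-1}$ for $k<K$. For $q=2$ we have $V_2^\top\xi=\one+se_K$ and $y[k]=\sum_{j<k}\kappa_j=4\cdot3^{-k}$ for $k<K$. In both cases $y[K]$ is given by the same formula plus $\frac43s$. Hence the exact result $z=\xi-V_2y$ satisfies
\begin{equation}\label{eq:z}
\sum_{k\le K}|z[k]|\le C,\qquad z[K+1]=z[K+2]=-\tfrac23s+O(3^{-K}).
\end{equation}
In particular, the last diagonal entry of the exact triangular factor of $A$ has magnitude at least $1$, so $A$ has condition number at most $C$.

Let $d=\hat y-y$ be the error in the computed multipliers. For $q=2$, the vector $V_2^\top\xi$ is computed exactly, and \eqref{eq:drift} gives $d[k]=k\theta+O(tu+ku^2)$. For $q=1$, the first block row of $W=VT$ equals that of $T$, and block row $K$ of $W$ has at most three nonzero blocks. Therefore $d[k]=O(u)$ and, by \eqref{eq:drift}, $\sum_kd[k]=K\theta+O(tu+Ku^2)$. In both cases, once $t$ and $K/t$ exceed an absolute constant,
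\[
s\sum_kd[k]\ge K^qu/16,\qquad\max_k|d[k]|\le CK^{q-1}u .
\]
Before its final rounding the updated column is $z-V_2d$. By \eqref{eq:z} and $\|z\|=\|\xi\|$,
\[
\|z-V_2d\|^2\ge\|\xi\|^2-2\sum_{k\le K}\big(z[k]+z[K+1]\big)d[k]\ge\|\xi\|^2+cK^qu .
\]
The final rounding and the cast down of $\hat R$ multiply this norm by at least $(1-u)^2$. Since $\|\xi\|^2\le3$, the theorem follows from \eqref{eq:belower}.
\end{proof}

On the same matrices, unblocked HQR with accumulated inner products has error $O(ru)$ when $ru\le c$. The compact WY update thus loses all accuracy at $r$ of order $u^{-1/2}$, where HQR still has error $O(u^{1/2})$.

\subsection{Uniform precision}
We now use a single precision and sum inner products from left to right. The block algorithms factor the panel by HQR. They then either use Algorithm~\ref{alg:update}, or build $W$ or $T$ by the usual recurrences \cite{BVL,SVL},
\[
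w_k=\beta_k\big(v_k-W_{1:k-1}(V_{1:k-1}^\top v_k)\big),\qquad T[1:k-1,k]=-\beta_kT[1:k-1,1:k-1](V_{1:k-1}^\top v_k),
\]
and use \eqref{eq:wy} or \eqref{eq:cwy}.

\begin{theorem}\label{thm:uniform}
Let $r\ge C$ be a multiple of $6$, and let $n=r+1$ and $m\ge2r$.
\begin{enumerate}
\item[(a)] If $mru\le c$, there is an $A\in\F_l^{m\times n}$ on which HQR has $\be(A,\hat R)\ge cmnu$.
\item[(b)] If $mr^2u\le c$, there is an $A\in\F_l^{m\times n}$ on which each of the three block algorithms, with panel width $r$ and no pivoting, has $\be(A,\hat R)\ge cmr^2u$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The matrix.} Let $K=r/2$. On $\R^2$ put $H_1=\frac12\one\one^\top$ and $H_2=I-H_1$. Let $V_1,V_2\in\R^{(K+1)\times K}$ have the columns $e_k-e_{k+1}$ and $e_k+e_{K+1}$, respectively, and let $V^0=\sum_iV_i\otimes H_i$. This matrix is unit lower trapezoidal, and its columns $v_k^0$ have squared norm $2$. Its $T$ factor is
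\[
T^0=(I-Z)^{-1}\otimes H_1+(I-Z)\otimes H_2 .
\]
Define the upper triangular $r\times r$ matrix $U$ by $U[i,j]=-(-1)^{\lceil i/2\rceil+\lceil j/2\rceil}$ for $i\le j$. For $V^0$, formula \eqref{eq:build} gives $R=(I\otimes H_1+(I-Z)^{-1}\otimes H_2)U$, whose diagonal entries are $-1$.

Let $\zeta$ be a power of $2$, with $u/(4r)<\zeta^2\le u/r$ in case (a) and $u/16<\zeta^2\le u/4$ in case (b). Let $\chi\in\R^r$ be the indicator of the indices congruent to $1$ modulo $6$. Form $V$ by appending to $V^0$ a total of $M=m-r-2$ rows, each equal to $\zeta\chi^\top$. We call the first $r+2$ rows the head and the others the tail. Put
\[
A=\Big[\ \begin{bmatrix}R\\0\end{bmatrix}-VU,\ \ e_1+e_2\ \Big].
\]

Until the norm of the last column is taken, every head quantity below, including every partial sum, is a multiple of $1/4$ of magnitude $O(r^2)$. Every tail entry is $\zeta$ times such a number. Since $r^2u\le c$, all of these are computed exactly. Errors occur only when a product of two tail entries is added to the head part of an inner product.

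\emph{The panel.} We claim that before step $k$ of HQR, for $k\le j\le r$, column $j$ equals
\begin{equation}\label{eq:state}
\begin{bmatrix}R\\0\end{bmatrix}e_j-\sum_{i=k}^jU[i,j]\,v_i .
\end{equation}
This holds for $k=1$. The signs $U[i,j]$ alternate along the support of $\chi$, so the tail entries of \eqref{eq:state} lie in $\{0,\pm\zeta\}$. Each tail product then has magnitude at most $u/4$, and adding it to $\pm1$ or $2$ has no effect.

For $j=k$, the active part of \eqref{eq:state} is $v_k-e_k$. Its leading entry is $0$ and its computed norm is $1$. Hence HQR produces $v_k$ and the computed constant $\beta_k=1$. For $j>k$, the identity $(V^0_{\rm top})^\top R=(T^0)^{-1}U$ shows that the head part of the inner product of $v_k$ with \eqref{eq:state} is
\[
\Big(U[k,j]+\sum_{i>k}(v_k^0)^\top v_i^0\,U[i,j]\Big)-\sum_{i\ge k}(v_k^0)^\top v_i^0\,U[i,j]=-U[k,j]=\pm1 .
\]
The tail products are lost, so the update adds $U[k,j]v_k$. This proves the claim.

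\emph{The last column.} Without the tail, the multipliers for $e_1+e_2$ would be $(T^0)^\top(V^0)^\top(e_1+e_2)=\one$. We show that these are the computed multipliers in both cases.

In case (a), if the earlier multipliers are $1$, the tail entries of the last column have magnitude at most $\zeta r/6$. The tail products are then at most $u/6$ in magnitude, and they are lost against the head part $1$.

In case (b), consider the computed value of $v_i^\top v_k$ for $i\ne k$. The tail products vanish unless both indices lie in the support of $\chi$. If they do, the head part is $H_2[1,1]=1/2$, and each tail product $\zeta^2\le u/4$ is lost. Thus the computed Gram matrix is that of $V^0$. The recurrences return $T^0$ and $VT^0$, and all three updates obtain the multipliers $\one$.

In both cases the updated column is $e_1+e_2-V\one$. Its head is $e_{r+1}+e_{r+2}$ and its tail entries are $-\zeta r/6$, so its squared norm is $2+M\zeta^2r^2/36$. This is at least $2+Mru/144$ in case (a) and at least $2+Mr^2u/576$ in case (b). The last step computes this norm with relative error $O(mu)$. Since $M\ge m/3$ and $r\ge C$, the theorem follows from \eqref{eq:belower}.
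\end{proof}

Part (a) shows that Theorem~\ref{thm:main}(c) improves the actual worst case of HQR, and not only its analysis. Part (b) shows that the bound $O(mnu)$ does not extend to the standard block algorithms with a constant independent of the panel width.

\section{Conclusion}
The low precision error of HH QR grows with the dimension for two reasons. Each column is stored many times, and errors in the multipliers are amplified by the growth factor $\omega$. Blocking controls the first effect, and random pivot rows control the second for every input. With multipliers rounded inside the triangular solve, the two together reduce Wilkinson's factor $n$ to a logarithm, with high probability and without a statistical model of rounding errors. The examples show that blocking alone does not achieve this, and that rounding the compact WY factor can make the error larger than that of the unblocked algorithm by a factor of order $r$.

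We have not optimized the constants or measured running times. Random pivots replace the rule of \cite{PR}, so we make no claim of rowwise stability for badly scaled problems. It remains open whether a deterministic pivot rule of negligible cost can match Theorem~\ref{thm:random}. Since that theorem allows each HH vector to depend arbitrarily on the past, it may also be useful for the reductions to Hessenberg, tridiagonal, and bidiagonal form.

\end{document}
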